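\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Serve}{\textnormal{\textsc{Serve}}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Cr}{Cr}

\begin{document}

\title{R\'enyi-Ulam Games beyond One Third:\\
A Helly-Type Theorem for Online Computation with Imperfect Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online algorithms with \emph{imperfect advice}: the algorithm asks $k$ adaptive, unrestricted binary queries about its input, and an adversary corrupts up to $\tau k$ of the answers. Known algorithms recover information exactly by playing a R\'enyi-Ulam game, in which even three messages cannot be told apart once a third of the answers may be wrong. We show that, up to an arbitrarily small change in $\tau$, what is achievable beyond this point is decided by a constant number of inputs. For every $\epsilon>0$ there is an $N$ with the following property, for all online problems, all finite families $X$ of inputs, and all $\tau\le 1/2$. If a competitive ratio is achievable at error rate $\tau$, for all large $k$, on every $N$ inputs of $X$, then it is achievable on all of $X$ at error rate $\tau-\epsilon$, with $O(\epsilon^{-2}\log|X|)$ queries. This fails for non-adaptive queries.

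We also obtain exact solutions. If all conflicts between inputs arise from pairs, the error threshold is $(g-1)/(2g)$, where $g$ is the odd girth of the conflict graph. For binary string guessing with unknown history and $\tau<1/2$, the asymptotically optimal fraction of mistakes is $\tau$ rounded down to the form $m/(2m+1)$; the proof uses Ball's plank theorem. For two-stage fractional bipartite matching, with the number of queries allowed to grow with the instance size, the optimal ratio is $6/5$ for all $\tau\in[1/3,2/5)$.

\medskip\noindent
{\bf Keywords} \ Online computation, imperfect advice, R\'enyi-Ulam games, Helly-type theorems, plank theorems, fault tolerance.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An online algorithm pays for not knowing the future, and a basic question is how much of this cost can be removed by outside information. In \emph{advice complexity}~\cite{EFKR,BFKLM}, the information comes from an oracle that never errs. In the study of algorithms with \emph{predictions}~\cite{LV,PSK}, it may be inaccurate, and one asks how the competitive ratio depends on the inaccuracy. The model of \emph{untrusted advice}~\cite{ADJKR} joins these views by considering advice that is either entirely correct or entirely adversarial. The model of \emph{imperfect advice}~\cite{AK21,AKZ,AK}, which is our subject, covers the cases in between.

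\subsection{Imperfect advice at high error rates}

An algorithm with imperfect advice asks $k$ binary queries about its input. Each query may depend on the earlier answers. The algorithm must meet its guarantee whenever at most $H$ answers are wrong, where $H$ is its \emph{tolerance}. We speak of \emph{error rate} $\tau$ if $H=\lfloor\tau k\rfloor$.

Angelopoulos and Kamali~\cite{AK} linked this model to searching with a lying responder, that is, to R\'enyi-Ulam games~\cite{RMKWS,Pelc}. They gave upper and lower bounds for time-series search, online bidding and fractional knapsack, for all $H\le k/2$. They also proposed two general methods for other problems: reductions from R\'enyi-Ulam games, and comparisons with parallel algorithms in which some processors fail.

Their upper bounds recover a discretized parameter of the input. Any approach of this kind stops at $\tau=1/3$. Below this rate, one of $n$ messages can be identified with $O(\log n)$ queries, whereas for $H\ge k/3$ not even three messages can be told apart~\cite{Ber,SW}. For instance, if $1/3<\tau<1/2$ and $k$ is large, the upper bound of~\cite{AK} for time-series search is the advice-free ratio, while the lower bound tends to~$1$.

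An online algorithm, however, need not identify anything. It only needs the inputs that remain possible to admit a common good solution. The closest studied game of this type is list decoding with feedback~\cite{Sha,GZ}, in which at most $\ell$ messages may remain. Gupta and Zhang~\cite{GZ} showed that its threshold is $3/7$ for $\ell=2$, and bounded it from above for every $\ell$. A short list is not in itself what an online algorithm needs, since two inputs that call for opposite decisions can be as bad as no information. Approximate recovery under adversarial errors has also been studied for non-adaptive codes~\cite{KMP}. We ask what adaptive queries can achieve beyond one third, for an arbitrary online problem.

\subsection{Contribution}

Our general results concern a finite family $X$ of inputs that is known to the algorithm, such as all request sequences of a given length over a finite alphabet. Queries are deterministic and may be arbitrary \emph{subset queries}, as in the lower bounds of~\cite{AK}. The tolerance is known, and computation is unrestricted. Throughout, we write
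\[
\tau_m=\frac{m}{2m+1},\qquad\text{so that}\qquad(\tau_0,\tau_1,\tau_2,\tau_3,\ldots)=\Big(0,\frac13,\frac25,\frac37,\ldots\Big).
\]

Our main result, in Section~\ref{sec:helly}, is a Helly-type theorem. Let $\Cr_X(\tau)$ be the infimum of the competitive ratios that are achievable on $X$, at error rate $\tau$, for all large $k$. For every $\epsilon>0$ there is an $N=2^{O(\epsilon^{-4})}$ such that, for every online problem, every finite $X$ and every $\tau\in[\epsilon,1/2]$,
\begin{equation}
\Cr_X(\tau-\epsilon)\ \le\ \max_{Y\subseteq X,\ |Y|\le N}\Cr_Y(\tau)\ \le\ \Cr_X(\tau).
\label{eq:main}
\end{equation}
The number $N$ depends neither on the problem nor on the length of the inputs. Hence reductions from games on constantly many inputs prove, up to $\epsilon$ in the error rate, every lower bound that persists as $k$ grows. Conversely, to obtain an algorithm it suffices to treat each set of $N$ inputs separately. The resulting algorithm asks $O(\epsilon^{-2}\log|X|)$ queries, which is a constant number per request if the alphabet is fixed.

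We also give results with no loss in the error rate. As a warm-up, Section~\ref{sec:cycles} shows that an odd cycle of $2m+1$ conflicting inputs rules out the rate $\tau_m$. Section~\ref{sec:exact} shows that every rate below $\tau_{m+1}$ is achievable if every $2m+1$ inputs can be served by a parallel algorithm that survives the failure of any minority of its processors. These bounds determine the threshold of every problem whose conflicts arise from pairs. They also show that, for all problems, the optimal ratio is constant on $[1/3,2/5)$ and is decided there by triples of inputs.

In Section~\ref{sec:string} we solve binary string guessing with unknown history at every error rate below $1/2$, when the number of queries is large. The optimal fraction of mistakes on long strings is an infinite staircase: it equals $\tau_m$ on the whole interval $[\tau_m,\tau_{m+1})$. The same staircase, multiplied by $\pi$, is the optimal angular error in estimating a unit vector. In both cases the required statement about $2m+1$ inputs is a \emph{plank theorem} from convex geometry. In Section~\ref{sec:matching} we determine the optimal ratio of two-stage fractional matching on $[1/3,2/5)$. Finally, Section~\ref{sec:assumptions} shows that~\eqref{eq:main} fails for non-adaptive queries.

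The proofs start from one observation. Given weights on the inputs, either some query splits the weight almost evenly, or a few heavy inputs decide which side of every query is heavier. This lets us replace the R\'enyi-Ulam game by a \emph{committee game}, whose moves involve only a few inputs each. We then show that the committee game can be shortened to a number of rounds that does not depend on $|X|$. We compare games by letting a play of one guide a play of the other. This idea comes from the work of Krasovskii and Subbotin on differential games~\cite{KS}, and is related to Blackwell's approachability~\cite{Bla}.

\section{Games with a lying responder and conflicting inputs}
\label{sec:games}

Fix an online problem, a family $X$ of $n$ inputs, and a ratio $c\ge1$. A set $I\subseteq X$ is \emph{compatible} if a single online algorithm without advice has ratio at most $c$ on every input in $I$. Otherwise $I$ is a \emph{conflict}. The family $\F$ of compatible sets is closed under taking subsets and contains all singletons. We call any family with these two properties a \emph{complex}, and we write $\F|_Y$ for its restriction to $Y\subseteq X$. Our general results hold for all complexes, so the ratio can be replaced by any other guarantee that is required of each input.

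\bigskip\noindent
{\bf $\Serve(\F,k,H)$ game:} The questioner asks $k$ subset queries on $X$, one at a time, and the responder answers each of them. An input \emph{survives} if it contradicts at most $H$ answers. The questioner wins if the set of survivors belongs to $\F$.

\bigskip
A $c$-competitive algorithm on $X$ with $k$ queries and tolerance $H$ exists if and only if the questioner has a winning strategy. Indeed, each sequence of answers selects one online algorithm, which must serve all survivors. Postponing a query until some requests have arrived does not help, because its correct answer is still a function of the input and of the earlier answers.

\begin{definition}
A complex $\F$ \emph{tolerates} $\tau\in[0,1]$ if the questioner wins $\Serve(\F,k,\lfloor\tau k\rfloor)$ for all sufficiently large $k$. The \emph{threshold} $\tau^*(\F)$ is the supremum of the tolerated rates.
\end{definition}

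If $X\in\F$, the questioner always wins. In the proofs we therefore assume that $X\notin\F$, and so $n\ge2$.

We represent a query by a \emph{sign vector} $v\in\{-1,1\}^X$, which lists its correct answer on each input. If the queries are $v^1,\dots,v^k$ and the answers are $a_1,\dots,a_k\in\{-1,1\}$, the \emph{score} is $s=\frac1k\sum_i a_iv^i$. Input $x$ contradicts exactly $k(1-s_x)/2$ answers. Define
\[
f(s)=\max_{E\notin\F}\ \min_{x\in E}s_x ,
\]
and let $\gamma_k(\F)$ be the value of the $k$-query game in which the questioner minimizes $f(s)$ and the responder maximizes it. Then
\begin{equation}
\text{the questioner wins }\Serve(\F,k,\lfloor\tau k\rfloor)\quad\Longleftrightarrow\quad\gamma_k(\F)<1-2\tau .
\label{eq:value}
\end{equation}
It is also immediate that, for all $s,z\in\R^X$,
\begin{equation}
f(s)\le f(z)+\max_x\,(s_x-z_x).
\label{eq:lip}
\end{equation}

Let $\Delta$ be the set of probability vectors on $X$. The \emph{discrepancy} of $p\in\Delta$ is $\disc(p)=\min_v|p\cdot v|$, where $v$ ranges over sign vectors. The next lemma is the observation mentioned in the introduction.

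\begin{lemma}
\label{lem:heavy}
Let $p\in\Delta$ have $\disc(p)=\theta>0$, and let $Z=\{x:p_x\ge\theta\}$.
\begin{enumerate}
\item[(a)] For every sign vector $v$, the sum $\sum_{x\in Z}p_xv_x$ is nonzero and has the sign of $p\cdot v$.
\item[(b)] We have $1\le|Z|\le1/\theta$. If $|Z|$ is even, then $|Z|+1\le1/\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Flipping $v_x$ for some $x\notin Z$ changes $p\cdot v$ by less than $2\theta$. Since $|p\cdot v|\ge\theta$ both before and after the flip, the sign does not change. Averaging over all choices of the signs outside $Z$ gives~(a). In particular $Z$ is nonempty, and clearly $\theta|Z|\le1$. If $|Z|$ is even, choose $v$ with $\sum_{x\in Z}v_x=0$. The vector $p-\theta\one_Z$ is nonnegative, so $\theta\le|p\cdot v|=|(p-\theta\one_Z)\cdot v|\le1-\theta|Z|$.
\end{proof}

\section{A warm-up: Odd cycles of conflicts}
\label{sec:cycles}

The \emph{conflict graph} of $\F$ has vertex set $X$, and its edges are the conflicts of size two. The classical bound of one third~\cite{Ber,SW} concerns a triangle in this graph. We first extend it to all odd cycles.

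\begin{theorem}
\label{thm:cycle}
Let $m\ge1$, and let $x_0,\dots,x_{2m}$ be inputs such that $\{x_i,x_{i+1}\}$ is a conflict for every $i$, with indices modulo $2m+1$. If $H\ge\tau_mk$, the responder wins $\Serve(\F,k,H)$.
\end{theorem}

\begin{proof}
Let the \emph{budget} of index $i$ be $H$ minus the number of answers that $x_i$ has contradicted so far. While all $2m+1$ budgets are positive, the responder gives the answer that is correct for a majority of the indices. This lowers the total budget by at most $m$ per round. If the game ends in this phase, every $x_i$ survives.

Otherwise some budget reaches zero after $t<k$ rounds. At that moment all budgets are nonnegative, and their sum is at least $(2m+1)H-mt\ge m(k-t)$. Remove an index of budget zero, and split the other $2m$ indices into $m$ pairs of consecutive indices. One pair has total budget at least $k-t$. From now on, the responder agrees with both members of this pair if it can, and otherwise contradicts a member of positive budget. The pair loses at most one unit per round, so both of its members survive.
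\end{proof}

Triangles already settle one of the problems of~\cite{AK} at high error rates. In \emph{time-series search}, prices in a known range $[1,P]$ arrive one at a time, and the algorithm must accept one of them, by default the last. Its ratio is the largest price divided by the accepted one. Without advice, the optimal deterministic ratio is $\sqrt P$~\cite{EFKT}.

\begin{corollary}
For $k/3\le H<k/2$, the optimal deterministic competitive ratio of time-series search with $k$ queries and tolerance $H$ is $P^{1/3}$.
\end{corollary}

\begin{proof}
For the upper bound, we use the one-bit algorithm of~\cite{CHKK}. Ask $k$ times whether the largest price is at least $P^{2/3}$; the majority answer is correct. If it is yes, accept the first price that is at least $P^{2/3}$. Otherwise accept the first price that is at least $P^{1/3}$, if there is one. In each case the ratio is at most $P^{1/3}$.

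For the lower bound, let $\sigma_i=(P^{1/3},\dots,P^{i/3},1)$ for $i=1,2,3$. A ratio below $P^{1/3}$ on $\sigma_i$ requires accepting on day $i$. For $i<j$, the inputs $\sigma_i$ and $\sigma_j$ agree up to that day, so they conflict. Now apply Theorem~\ref{thm:cycle} with $m=1$.
\end{proof}

\section{A Helly-type theorem}
\label{sec:helly}

In general, conflicts can have any size, and odd cycles are not the only obstructions. The following theorem shows that small obstructions nevertheless account for the threshold, up to any desired accuracy.

\begin{theorem}
\label{thm:helly}
Let $0<\epsilon\le\tau\le1/2$, and put $d=\lceil3/\epsilon\rceil$ and $N=d\,2^{16d^4}$. Let $\F$ be a complex on a set $X$ of $n$ inputs, and suppose that $\tau^*(\F|_Y)\ge\tau$ for every $Y\subseteq X$ with $|Y|\le N$. Then the questioner wins $\Serve(\F,k,\lfloor(\tau-\epsilon)k\rfloor)$ for every $k>8\epsilon^{-2}\ln n$.
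\end{theorem}

The first inequality of~\eqref{eq:main} follows by applying the theorem to each ratio $c>\max_Y\Cr_Y(\tau)$. The second holds because an algorithm for $X$ is also an algorithm for $Y$.

The idea of the proof is to find a strategy of the responder that only ever refers to a bounded number of inputs. For this we need a game in which both the number of rounds and the number of choices of the questioner per round are bounded. We obtain it by applying one comparison lemma with two different potential functions.

\subsection{Comparing games}

A \emph{menu} is a nonempty finite subset of $[-1,1]^X$. Let $\M$ be a nonempty finite family of menus.

\bigskip\noindent
{\bf Menu game $\M$ with $J$ rounds:} In each round the responder picks a menu $M\in\M$, and the questioner picks a vector in $M$. The payoff is $f(s)$, where $s$ is the average of the $J$ chosen vectors. The responder maximizes the payoff and the questioner minimizes it. We denote the value by $\val_J(\M)$.

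\bigskip
For $p\in\Delta$, let
\[
h_\M(p)=\max_{M\in\M}\ \min_{v\in M}\ p\cdot v .
\]
This is what the responder can gain in direction $p$ in one round. We will show that a comparison between these functions implies a comparison between values, even for games of different lengths.

\begin{definition}
Let $\V\subseteq[-1,1]^X$. An \emph{$(R,K)$-potential} for $\V$ is a continuously differentiable function $\rho:\R^X\to\R$ such that $\rho(0)\le R$ and, for all $u\in\R^X$:
\begin{enumerate}
\item[(i)] $\rho(u)\ge\max_xu_x$ and $\nabla\rho(u)\in\Delta$;
\item[(ii)] $\big|\big(\nabla\rho(u+t(v-v'))-\nabla\rho(u)\big)\cdot w\big|\le Kt$ for all $t\ge0$ and $v,v',w\in\V$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:compare}
Let $\M$ and $\M'$ be families of menus contained in $\V$, and suppose that $\V$ has an $(R,K)$-potential. If $h_\M\le h_{\M'}+\delta$ on $\Delta$, then for all $J,J'\ge1$,
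\[
\val_J(\M)\le\val_{J'}(\M')+\delta+R+\frac KJ+\frac K{J'}.
\]
\end{lemma}

\begin{proof}
We run both games during the time interval $[0,1]$. A round of the first game lasts $1/J$, a round of the second lasts $1/J'$, and the moves of a round are made when it starts. Let $v(t)$ and $v'(t)$ be the vectors chosen in the rounds that are in progress at time $t$. Put
\[
s(t)=\int_0^tv,\qquad z(t)=\int_0^tv',\qquad p(t)=\nabla\rho\big(s(t)-z(t)\big).
\]
Note that $p(t)$ depends only on moves made before time $t$.

In the first game, the responder follows an optimal strategy. In a round that starts at time $t_1$, we let the questioner pick the vector of the offered menu that minimizes the inner product with $p(t_1)$. In the second game, the questioner follows an optimal strategy. In a round that starts at time $t_2$, we let the responder pick a menu that attains $h_{\M'}(p(t_2))$. Thus
\begin{equation}
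f(s(1))\ge\val_J(\M)\qquad\text{and}\qquad f(z(1))\le\val_{J'}(\M').
\label{eq:optimal}
\end{equation}
Moreover, if $t_1$ and $t_2$ are the starting times of the rounds in progress at time $t$, then
\[
p(t_1)\cdot v(t)\le h_\M(p(t_1))\qquad\text{and}\qquad p(t_2)\cdot v'(t)\ge h_{\M'}(p(t_2)).
\]

The path $s-z$ is piecewise linear, and each of its velocities is a difference of two vectors of $\V$. By~(ii), the function $t\mapsto p(t)\cdot w$ is $K$-Lipschitz for every $w\in\V$. So are $h_\M(p(t))$ and $h_{\M'}(p(t))$, which are maxima of minima of such functions. Hence
\[
p(t)\cdot v(t)\le h_\M(p(t))+2K(t-t_1),\qquad p(t)\cdot v'(t)\ge h_{\M'}(p(t))-2K(t-t_2).
\]
For all but finitely many $t$, it follows that
\[
\frac{d}{dt}\,\rho\big(s(t)-z(t)\big)=p(t)\cdot\big(v(t)-v'(t)\big)\le\delta+2K(t-t_1)+2K(t-t_2).
\]
Integrating over $[0,1]$ gives $\rho(s(1)-z(1))\le R+\delta+K/J+K/J'$. By~\eqref{eq:lip} and~(i), we have $f(s(1))\le f(z(1))+\rho(s(1)-z(1))$. Together with~\eqref{eq:optimal}, this proves the lemma.
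\end{proof}

Our two potentials are the standard entropic and Euclidean smoothings of the maximum~\cite{Nes}. The first applies to all menus, but its error depends on $n$.

\begin{lemma}
\label{lem:limit}
For every $\M$, the limit $\val(\M)=\lim_{J\to\infty}\val_J(\M)$ exists, and
\[
|\val_J(\M)-\val(\M)|\le\sqrt{8\ln n/J}.
\]
If $h_\M\le h_{\M'}+\delta$ on $\Delta$, then $\val(\M)\le\val(\M')+\delta$.
\end{lemma}

\begin{proof}
For $\lambda>0$, let $\rho(u)=\lambda^{-1}\ln\sum_xe^{\lambda u_x}$. Property~(i) is clear. The derivative of $\nabla\rho(u)\cdot w$ in direction $v-v'$ is $\lambda$ times the covariance of $v-v'$ and $w$ under the distribution $\nabla\rho(u)$. It is at most $2\lambda$ in absolute value. Thus $\rho$ is a $(\lambda^{-1}\ln n,\,2\lambda)$-potential for $[-1,1]^X$. Lemma~\ref{lem:compare} with $\M'=\M$ gives
\[
|\val_J(\M)-\val_{J'}(\M)|\le\frac{\ln n}\lambda+\frac{2\lambda}J+\frac{2\lambda}{J'} .
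\]
With $\lambda=\sqrt{\min\{J,J'\}}$, this shows that the values form a Cauchy sequence. With $\lambda=\sqrt{J\ln n/2}$ and $J'\to\infty$, it gives the stated bound. For the last claim, use Lemma~\ref{lem:compare} with $J=J'\to\infty$ and $\lambda=\sqrt J$.
\end{proof}

The query game is itself a menu game. Let $\mathcal Q$ consist of all sets of sign vectors that contain exactly one member of each pair $\{v,-v\}$. Such a menu specifies an answer to every possible query. For any function $\psi$ on sign vectors,
\[
\max_{M\in\mathcal Q}\ \min_{v\in M}\psi(v)=\min_v\max\{\psi(v),\psi(-v)\}.
\]
Therefore $h_{\mathcal Q}=\disc$, and backward induction gives $\val_k(\mathcal Q)=\gamma_k(\F)$. Write $\gamma(\F)=\val(\mathcal Q)$. From Lemma~\ref{lem:limit} and~\eqref{eq:value} we obtain
\begin{equation}
\gamma_k(\F)\le\gamma(\F)+\sqrt{8\ln n/k}\qquad\text{and}\qquad\tau^*(\F)=\frac{1-\gamma(\F)}2 .
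\label{eq:threshold}
\end{equation}
Comparing $\mathcal Q$ with the game whose only menu is $\{0\}$ shows that $\gamma(\F)\ge0$. Thus $\tau^*(\F)\le1/2$ whenever $X\notin\F$.

\subsection{The committee game}

A \emph{committee} is a vector $q\in\Delta$ whose support has at most $d$ elements. Its menu is
\[
M(q)=\{v\in\{-1,1\}^X:\ q\cdot v\ge0,\ \text{ and } v_x=-1\text{ whenever }q_x=0\}.
\]
In other words, the questioner must raise the scores of members that hold at least half of the weight, and the scores of all other inputs fall. This menu is nonempty and has at most $2^d$ vectors. Let $\C$ consist of the menus of all committees, together with the menu $\{0\}$, which lets the responder pass. There are finitely many distinct menus in $\C$.

We first show that this game has nearly the same limiting value as the query game.

\begin{lemma}
\label{lem:committee}
We have $\val(\C)\le\gamma(\F)\le\val(\C)+1/d$.
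\end{lemma}

\begin{proof}
By Lemma~\ref{lem:limit}, it suffices to show that $h_\C(p)\le\disc(p)\le h_\C(p)+1/d$ for every $p\in\Delta$.

Let $v^*$ attain $\disc(p)$, and let $q$ be a committee. After negating $v^*$ if necessary, we have $q\cdot v^*\ge0$. Set the coordinates of $v^*$ outside the support of $q$ to $-1$. The resulting vector $v$ lies in $M(q)$, and $p\cdot v\le p\cdot v^*\le\disc(p)$. Passing gains $0\le\disc(p)$. This proves the first inequality.

If $\disc(p)\le1/d$, the second inequality holds because the responder can pass. Otherwise, the set $Z$ of Lemma~\ref{lem:heavy} has fewer than $d$ elements. Let $q$ be the restriction of $p$ to $Z$, normalized to sum to one. By Lemma~\ref{lem:heavy}(a), every $v\in M(q)$ has $p\cdot v>0$, and hence $p\cdot v\ge\disc(p)$. So $h_\C(p)\ge\disc(p)$ in this case.
\end{proof}

The advantage of the committee game is that its value converges at a rate that does not depend on $n$.

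\begin{lemma}
\label{lem:short}
For every $J\ge1$, we have $|\val_J(\C)-\val(\C)|\le4\sqrt{d/J}$.
\end{lemma}

\begin{proof}
Let $\|\cdot\|$ be the Euclidean norm. For $\lambda>0$, define
\[
\rho(u)=\max_{p\in\Delta}\Big(p\cdot u+\frac{1-\|p\|^2}{2\lambda}\Big).
\]
Then $\rho(0)\le1/(2\lambda)$, and the vertices of $\Delta$ show that $\rho(u)\ge\max_xu_x$. The unique maximizer is the Euclidean projection of $\lambda u$ onto $\Delta$. Hence $\rho$ is continuously differentiable, and $\nabla\rho(u)$ is this projection. In particular, $\nabla\rho$ is $\lambda$-Lipschitz, and it does not change when a multiple of the all-ones vector $\one$ is added to $u$.

Every vector in a menu of $\C$ is a multiple of $\one$ plus a vector of norm at most $2\sqrt d$. For such vectors $v,v',w$, the difference
\[
D=\nabla\rho(u+t(v-v'))-\nabla\rho(u)
\]
therefore has norm at most $4\lambda t\sqrt d$. As a difference of probability vectors, $D$ is orthogonal to $\one$. So $|D\cdot w|\le4\lambda t\sqrt d\cdot2\sqrt d=8\lambda dt$, and $\rho$ is a $(1/(2\lambda),\,8\lambda d)$-potential for these vectors.

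Apply Lemma~\ref{lem:compare} with $\M=\M'=\C$ in both directions, and let $J'\to\infty$. This bounds $|\val_J(\C)-\val(\C)|$ by $1/(2\lambda)+8\lambda d/J$. The choice $\lambda=\frac14\sqrt{J/d}$ completes the proof.
\end{proof}

\subsection{Extracting a small obstruction}

\begin{proof}[Proof of Theorem~\ref{thm:helly}]
Let $J=16d^3$. For a conflict $Y\subseteq X$, let $w(Y)$ be the value of the $J$-round committee game of the complex $\F|_Y$. Since $4\sqrt{d/J}=1/d$, Lemmas~\ref{lem:committee} and~\ref{lem:short}, applied to $\F|_Y$, give
\begin{equation}
w(Y)-1/d\ \le\ \gamma(\F|_Y)\ \le\ w(Y)+2/d .
\label{eq:approx}
\end{equation}

We claim that $w(X)\le1-2\tau+1/d$. This is clear if $w(X)\le0$, because $\tau\le1/2$. Suppose that $w(X)>0$, and fix an optimal deterministic strategy of the responder, written in terms of committees and passes. The questioner has at most $2^d$ choices in each round, so this strategy is a tree with at most $2^{dJ}$ decision nodes. Let $Y$ be the union of the supports of all committees in the tree. Then $|Y|\le d\,2^{dJ}=N$.

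Consider any play against this strategy, with average vector $s$. Every $x\notin Y$ has $s_x\le0$, whereas $f(s)\ge w(X)>0$. Hence a conflict that attains $f(s)$ is contained in $Y$. In particular, $Y$ is a conflict. The same strategy is legal in the committee game of $\F|_Y$, where the questioner has the same choices and each play has the same payoff. Thus $w(X)\le w(Y)$. By~\eqref{eq:approx}, \eqref{eq:threshold} and the hypothesis,
\[
w(X)\le w(Y)\le\gamma(\F|_Y)+1/d\le1-2\tau+1/d ,
\]
which proves the claim.

Now~\eqref{eq:approx} gives $\gamma(\F)\le1-2\tau+3/d\le1-2\tau+\epsilon$. If $k>8\epsilon^{-2}\ln n$, then~\eqref{eq:threshold} yields $\gamma_k(\F)<1-2(\tau-\epsilon)$. The theorem follows from~\eqref{eq:value}.
\end{proof}

\begin{corollary}
For every fixed $\epsilon>0$, the threshold of a complex on $n$ inputs can be computed to within $\epsilon$ in time polynomial in $n$, given an oracle that tests compatibility.
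\end{corollary}

\begin{proof}
If $X\in\F$, the threshold is $1$. Otherwise, by~\eqref{eq:threshold} and~\eqref{eq:approx}, it suffices to compute $w(X)$. For fixed $d$, the committee game has $O(n^d)$ menus of bounded size and a bounded number of rounds. Each payoff $f(s)$ is found by testing the at most $n$ upper level sets of $s$.
\end{proof}

\section{Exact thresholds via fault tolerance}
\label{sec:exact}

In~\cite{AK}, parallel algorithms with faulty processors are a tool for lower bounds. We use them here for upper bounds. Fault tolerance on small sets of inputs is an explicit condition, and it gives a guarantee in which the threshold suffers no loss of $\epsilon$.

\subsection{Upper bound}

\begin{definition}
A set $Y\subseteq X$ is \emph{half-covered} if there are compatible sets $I_1,\dots,I_l$, for some $l\ge1$, such that every input of $Y$ belongs to at least $l/2$ of them.
\end{definition}

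Equivalently, $l$ algorithms without advice, run in parallel, serve every input of $Y$ even if any fewer than $l/2$ of them fail. In particular, a union of two compatible sets is half-covered.

\begin{theorem}
\label{thm:local}
Let $m\ge0$, and let $\F$ be a complex on $n$ inputs in which every set of at most $2m+1$ inputs is half-covered. Then the questioner wins $\Serve(\F,k,\lfloor\tau k\rfloor)$ whenever
\[
\tau<\tau_{m+1}\qquad\text{and}\qquad k>\frac{\ln n}{2(\tau_{m+1}-\tau)^2}.
\]
\end{theorem}

The strategy keeps exponential weights on the inputs, as is usual in searching with lies~\cite{AD,Pelc}. If a compatible set holds more than half of the weight, it asks about a heaviest such set. Otherwise it asks a most balanced query. A similar case distinction appears in generalized binary search~\cite{Now}. The potential below handles both cases at once.

\begin{proof}
Let $\theta=1/(2m+3)=1-2\tau_{m+1}$ and $\lambda=\sqrt{2\ln n/k}$. For $I\in\F$, let $u^I$ be the sign vector that equals $1$ exactly on $I$. Let $S=\sum_ia_iv^i$ be the unnormalized score so far, and define
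\[
\Phi(S)=\min_{I\in\F,\ b\ge0}\ \sum_{x\in X}\exp\big(\lambda S_x-b\,u^I_x\big).
\]
The minimum is attained, since $I\ne X$ for all $I\in\F$. Clearly $\Phi(0)\le n$. Every conflict has an element outside $I$, so $\Phi(S)\ge e^{\lambda f(S)}$.

Fix a minimizer $(I,b)$, and let $p\in\Delta$ be proportional to the terms of the sum. We claim that $\disc(p)\le\theta$. If $b>0$, the derivative with respect to $b$ vanishes, so $p\cdot u^I=0$. If $b=0$, then $(I',0)$ is a minimizer for every $I'\in\F$, and the one-sided derivative gives
\begin{equation}
p\cdot u^{I'}\le0\qquad\text{for all }I'\in\F.
\label{eq:nomajority}
\end{equation}
Suppose that $\disc(p)>\theta$ in this case. By Lemma~\ref{lem:heavy}(b), the set $Z$ has $|Z|<2m+3$ and $|Z|\ne2m+2$. So $Z$ is half-covered. By averaging over the sets that cover it, some $I'\in\F$ satisfies $\sum_{x\in Z}p_xu^{I'}_x\ge0$. Lemma~\ref{lem:heavy}(a) then gives $p\cdot u^{I'}>0$, contrary to~\eqref{eq:nomajority}. This proves the claim.

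The questioner asks a query $v$ with $|p\cdot v|\le\theta$. Keeping the same pair $(I,b)$, we obtain, for either answer,
\[
\Phi(S\pm v)\le\Phi(S)\sum_xp_xe^{\pm\lambda v_x}\le\Phi(S)(\cosh\lambda+\theta\sinh\lambda)\le\Phi(S)\,e^{\lambda\theta+\lambda^2/2}.
\]
The last step is Hoeffding's lemma for a $\pm1$ variable of mean $\theta$. After $k$ rounds, the score $s=S/k$ satisfies
\[
f(s)\le\theta+\frac\lambda2+\frac{\ln n}{\lambda k}=\theta+\sqrt{\frac{2\ln n}k}<\theta+2(\tau_{m+1}-\tau)=1-2\tau .\qedhere
\]
\end{proof}

\subsection{Comparison of the bounds}

Theorems~\ref{thm:cycle} and~\ref{thm:local} match in two general situations. The first covers all problems, in the range just above one third.

\begin{corollary}
\label{cor:triangle}
For $1/3\le\tau<2/5$, a complex tolerates $\tau$ if and only if its conflict graph has no triangle. Consequently, for every online problem and every finite $X$, the function $\Cr_X$ is constant on $[1/3,2/5)$.
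\end{corollary}

\begin{proof}
If there is a triangle, the responder wins for every $k$ divisible by $3$, by Theorem~\ref{thm:cycle}. Otherwise every triple is the union of a compatible pair and a singleton, and Theorem~\ref{thm:local} applies with $m=1$.
\end{proof}

For the second, call a complex \emph{pairwise} if every conflict contains a conflict of size two. An example is the task of estimating several real parameters of the input, each to within a prescribed error, under arbitrary dependencies between the parameters. This task is pairwise because axis-parallel boxes that intersect in pairs have a common point.

\begin{corollary}
\label{cor:girth}
Let $\F$ be pairwise, with $X\notin\F$. If a shortest odd cycle of its conflict graph has length $g$, then $\tau^*(\F)=(g-1)/(2g)$. If the graph is bipartite, then $\tau^*(\F)=1/2$.
\end{corollary}

\begin{proof}
Write $g=2m+1$. Theorem~\ref{thm:cycle} gives $\tau^*(\F)\le\tau_m$. Any set of at most $2m-1$ inputs induces a bipartite graph, so it is a union of two compatible sets. Theorem~\ref{thm:local}, with $m-1$ in place of $m$, gives $\tau^*(\F)\ge\tau_m$. If the graph is bipartite, that theorem applies for all $m$, and we have seen that $\tau^*(\F)\le1/2$.
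\end{proof}

\section{String guessing}
\label{sec:string}

String guessing is a standard source of lower bounds in advice complexity~\cite{EFKR,BHKKSS}. We consider the binary version with \emph{unknown history}~\cite{BHKKSS}. The algorithm guesses the symbols of a string $x\in\{-1,1\}^\ell$ one at a time, and learns the string only at the end. Its cost is the number of mistakes. Without advice, every guess of a deterministic algorithm may be wrong. At any error rate below $1/3$, the whole string can be recovered with $O(\ell)$ queries.

For a given bound on the mistakes, a set of strings is compatible if it lies in a Hamming ball of that radius. This complex is in general not pairwise. Even so, odd cycles turn out to be the worst obstructions.

\subsection{Upper bound}

We use the following case of Ball's solution to the plank problem for symmetric bodies.

\begin{theorem}[Ball~\cite{Ball}]
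\label{thm:ball}
If $\phi_1,\dots,\phi_g$ are linear functionals of norm one on a finite-dimensional real normed space, then some $y$ with $\|y\|\le1$ satisfies $|\phi_i(y)|\ge1/g$ for all $i$.
\end{theorem}

The idea is that the two points $y$ and $-y$ yield two guesses that, between them, serve any $g$ given strings.

\begin{theorem}
\label{thm:string.upper}
Let $m\ge1$ and $\tau<\tau_{m+1}$. For every $k>\ell\ln2/\big(2(\tau_{m+1}-\tau)^2\big)$, there is an algorithm for binary string guessing with unknown history that asks $k$ subset queries, has tolerance $\lfloor\tau k\rfloor$, and makes at most $\tau_m\ell+m+\frac12$ mistakes.
\end{theorem}

\begin{proof}
Let $g=2m+1$, and let $x_1,\dots,x_g$ be any strings, possibly with repetitions. The functionals $y\mapsto x_i\cdot y/\ell$ have norm one with respect to the maximum norm on $\R^\ell$. By Theorem~\ref{thm:ball}, some $y\in[-1,1]^\ell$ has $|x_i\cdot y|\ge\ell/g$ for all $i$.

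Take a vertex of the polytope $\{y'\in[-1,1]^\ell: x_i\cdot y'=x_i\cdot y\text{ for all }i\}$. At most $g$ of its coordinates differ from $\pm1$. Rounding each of these to a nearest sign gives a string $\hat y$ with $|x_i\cdot\hat y|\ge\ell/g-g$ for all $i$. The Hamming distance from $x_i$ to the nearer of $\hat y$ and $-\hat y$ is
\[
\frac{\ell-|x_i\cdot\hat y|}2\le\frac{\ell-\ell/g+g}2=\tau_m\ell+m+\frac12 .
\]
So every set of at most $g$ strings is a union of two compatible sets. Apply Theorem~\ref{thm:local} with $n=2^\ell$.
\end{proof}

\subsection{Lower bound}

\begin{theorem}
\label{thm:string.lower}
Let $m\ge1$. Every deterministic algorithm for binary string guessing with unknown history, with any number $k$ of subset queries and tolerance $H\ge\tau_mk$, makes at least $m\lfloor\ell/(2m+1)\rfloor$ mistakes in the worst case.
\end{theorem}

\begin{proof}
Let $g=2m+1$ and $r=\lfloor\ell/g\rfloor$, and assume that $r\ge1$. Split the first $gr$ positions into $g$ blocks of size $r$, indexed by the residues modulo $g$. For each residue $j$, define a string $x_j$ as follows. On block $b$ it equals $(-1)^i$, where $i\in\{0,\dots,2m\}$ is congruent to $j-b$. On the remaining positions it equals $1$.

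The strings $x_j$ and $x_{j+1}$ differ on every block except the one for which $i=2m$. Their distance is $2mr$, so no guess makes fewer than $mr$ mistakes on both. The result follows from Theorem~\ref{thm:cycle}.
\end{proof}

\subsection{Comparison of the bounds}

For $\tau_m\le\tau<\tau_{m+1}$, the least number of mistakes that can be guaranteed for all large $k$ is within $m+1$ of $\tau_m\ell$. Thus the optimal fraction of mistakes tends to $\tau_m$ as $\ell$ grows, and $O(\ell)$ queries attain it for each fixed $\tau$.

It is instructive to compare this with the naive algorithm, which asks for each symbol once and makes up to $\tau\ell$ mistakes. At the rates $1/3,2/5,3/7,\dots$, this algorithm is asymptotically optimal, however many adaptive queries its competitors ask. At every other rate in $(0,1/2)$ it is not.

The same staircase governs the Euclidean version of the problem. Its proof replaces Ball's theorem by the solution of Fejes T\'oth's zone conjecture~\cite{JP,OM}.

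\begin{theorem}[Appendix]
\label{thm:sphere}
Let $r\ge2$, $m\ge1$, $\tau<\tau_{m+1}$ and $0<\delta<1/2$. An unknown unit vector in $\R^r$ can be estimated by a unit vector to within angle $\pi\tau_m+\delta$, at error rate $\tau$, with $O\big(r\log(1/\delta)/(\tau_{m+1}-\tau)^2\big)$ subset queries. No deterministic strategy with tolerance $H\ge\tau_mk$ guarantees an angle smaller than $\pi\tau_m$.
\end{theorem}

\section{Two-stage bipartite matching}
\label{sec:matching}

In \emph{two-stage fractional matching}, the offline side of an unweighted bipartite graph is known, and the online side arrives in two batches. The algorithm commits to a fractional matching of the first batch, and extends it when the second batch arrives. Its ratio is the size of a maximum matching divided by the size of its own. The optimal ratio without advice is $4/3$~\cite{FNS}; the problem was studied with untrusted predictions in~\cite{JM}.

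Two candidates for the second batch can already force the ratio $4/3$, so an arbitrary list of two inputs gives no improvement. However, among any \emph{three} inputs there are two that can be served together at ratio $6/5$. By Corollary~\ref{cor:triangle}, this is the quantity that matters.

\begin{theorem}[Appendix]
\label{thm:matching}
For $\tau<2/5$ and every finite family $X$ of instances of two-stage fractional matching, ratio $6/5$ is achievable at error rate $\tau$ with any $k>\ln|X|/\big(2(2/5-\tau)^2\big)$ subset queries. For every $m\ge1$, there are $2m+1$ instances on which every deterministic algorithm with tolerance $H\ge\tau_mk$ has ratio at least $(4m+2)/(3m+2)$.
\end{theorem}

The bounds match for $1/3\le\tau<2/5$, and the lower bound tends to the advice-free ratio as $\tau$ approaches $1/2$. We do not know whether it is tight for $m\ge2$.

\section{The role of the assumptions}
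\label{sec:assumptions}

\subsection{Adaptivity}

Imperfect advice can also be read as a fixed string that is written first and corrupted afterwards. This corresponds to $k$ queries chosen in advance. The following theorem shows that the Helly property fails in that model.

\begin{theorem}[Appendix]
\label{thm:nonadaptive}
For every $N$ and $\delta>0$ there is a pairwise complex, arising from an online problem, with the following properties. On every set of at most $N$ inputs, a non-adaptive questioner wins whenever $H<k/2$. On the whole family, every non-adaptive questioner loses whenever $H\ge(1/4+\delta)k$, although the adaptive threshold exceeds $1/2-1/(2N)$.
\end{theorem}

\subsection{The size of the obstructions}

The factor $\log n$ in the number of queries of Theorem~\ref{thm:helly} is necessary, as the task of identifying the input shows. The number $N$ must also grow as $\epsilon$ shrinks. For the pairwise complex of an odd cycle of length $g$, every proper subset has threshold at least $1/2$, whereas the whole cycle has threshold $1/2-1/(2g)$. Hence $N=\Omega(1/\epsilon)$ is necessary. We leave open whether $N$ can be polynomial in $1/\epsilon$. We also leave open whether, for every fixed $\tau<1/2$, sets of bounded size decide exactly whether a complex tolerates $\tau$, as they do in Corollary~\ref{cor:triangle}.

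\begin{thebibliography}{99}\small

\bibitem{ADJKR} S.~Angelopoulos, C.~D\"urr, S.~Jin, S.~Kamali, and M.~Renault. Online computation with untrusted advice. In \emph{ITCS}, 2020.

\bibitem{AK21} S.~Angelopoulos and S.~Kamali. Contract scheduling with predictions. In \emph{AAAI}, 2021.

\bibitem{AK} S.~Angelopoulos and S.~Kamali. R\'enyi-Ulam games and online computation with imperfect advice. arXiv:2301.01631, 2023.

\bibitem{AKZ} S.~Angelopoulos, S.~Kamali, and D.~Zhang. Online search with best-price and query-based predictions. In \emph{AAAI}, 2022.

\bibitem{AD} J.~A. Aslam and A.~Dhagat. Searching in the presence of linearly bounded errors. In \emph{STOC}, pages 486--493, 1991.

\bibitem{Ball} K.~Ball. The plank problem for symmetric bodies. \emph{Inventiones Mathematicae}, 104:535--543, 1991.

\bibitem{Ber} E.~R. Berlekamp. Block coding for the binary symmetric channel with noiseless, delayless feedback. In \emph{Error Correcting Codes}. Wiley, 1968.

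\bibitem{Bla} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6:1--8, 1956.

\bibitem{BHKKSS} H.-J. B\"ockenhauer, J.~Hromkovi\v{c}, D.~Komm, S.~Krug, J.~Smula, and A.~Sprock. The string guessing problem as a method to prove lower bounds on the advice complexity. \emph{Theoretical Computer Science}, 554:95--108, 2014.

\bibitem{BFKLM} J.~Boyar, L.~M. Favrholdt, C.~Kudahl, K.~S. Larsen, and J.~W. Mikkelsen. Online algorithms with advice: A survey. \emph{ACM Computing Surveys}, 50(2), 2017.

\bibitem{CHKK} J.~Clemente, J.~Hromkovi\v{c}, D.~Komm, and C.~Kudahl. Advice complexity of the online search problem. In \emph{IWOCA}, 2016.

\bibitem{EFKT} R.~El-Yaniv, A.~Fiat, R.~M. Karp, and G.~Turpin. Optimal search and one-way trading online algorithms. \emph{Algorithmica}, 30:101--139, 2001.

\bibitem{EFKR} Y.~Emek, P.~Fraigniaud, A.~Korman, and A.~Ros\'en. Online computation with advice. \emph{Theoretical Computer Science}, 412:2642--2656, 2011.

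\bibitem{FNS} Y.~Feng, R.~Niazadeh, and A.~Saberi. Two-stage stochastic matching with application to ride hailing. In \emph{SODA}, 2021.

\bibitem{GZ} M.~Gupta and R.~Y. Zhang. List decoding bounds for binary codes with noiseless feedback. arXiv:2410.01951, 2024.

\bibitem{JP} Z.~Jiang and A.~Polyanskii. Proof of L\'aszl\'o Fejes T\'oth's zone conjecture. \emph{Geometric and Functional Analysis}, 27:1367--1377, 2017.

\bibitem{JM} B.~Jin and W.~Ma. Online bipartite matching with advice: Tight robustness-consistency tradeoffs for the two-stage model. In \emph{NeurIPS}, 2022.

\bibitem{KMP} Y.~Kochman, A.~Mazumdar, and Y.~Polyanskiy. The adversarial joint source-channel problem. In \emph{ISIT}, 2012.

\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{LPS} A.~Lubotzky, R.~Phillips, and P.~Sarnak. Ramanujan graphs. \emph{Combinatorica}, 8:261--277, 1988.

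\bibitem{LV} T.~Lykouris and S.~Vassilvitskii. Competitive caching with machine learned advice. In \emph{ICML}, 2018.

\bibitem{Nes} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103:127--152, 2005.

\bibitem{Now} R.~D. Nowak. The geometry of generalized binary search. \emph{IEEE Transactions on Information Theory}, 57(12), 2011.

\bibitem{OM} O.~Ortega-Moreno. An optimal plank theorem. arXiv:1906.04126, 2019.

\bibitem{Pelc} A.~Pelc. Searching games with errors---fifty years of coping with liars. \emph{Theoretical Computer Science}, 270:71--109, 2002.

\bibitem{PSK} M.~Purohit, Z.~Svitkina, and R.~Kumar. Improving online algorithms via ML predictions. In \emph{NeurIPS}, 2018.

\bibitem{RMKWS} R.~L. Rivest, A.~R. Meyer, D.~J. Kleitman, K.~Winklmann, and J.~Spencer. Coping with errors in binary search procedures. \emph{Journal of Computer and System Sciences}, 20:396--404, 1980.

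\bibitem{Sha} O.~Shayevitz. On error correction with feedback under list decoding. In \emph{ISIT}, 2009.

\bibitem{SW} J.~Spencer and P.~Winkler. Three thresholds for a liar. \emph{Combinatorics, Probability and Computing}, 1:81--93, 1992.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Omitted material of Section~\ref{sec:string}}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
We use the following theorem of Jiang and Polyanskii~\cite{JP}, in the form stated in~\cite[Theorem~1.3]{OM}. For any unit vectors $x_1,\dots,x_g$ in a real Hilbert space, there is a unit vector $y$ with $|x_i\cdot y|\ge\sin(\pi/(2g))$ for all $i$.

Let $g=2m+1$, so that $\sin(\pi/(2g))=\cos(\pi\tau_m)$. Let $X$ be a set of $(O(1/\delta))^r$ unit vectors such that every unit vector is within angle $\delta$ of a point of $X$. Assign such a point to every unit vector, and ask all queries about the point assigned to the unknown vector. Call a subset of $X$ compatible if it lies within angle $\pi\tau_m$ of a single unit vector. By the theorem above, any $g$ points of $X$ are covered by two compatible sets, centered at $y$ and $-y$. Theorem~\ref{thm:local} and the triangle inequality give the upper bound.

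For the lower bound, take the $g$ points at angles $2\pi mj/g$, for $j=0,\dots,2m$, on a great circle. Cyclically consecutive points are at angular distance $2\pi\tau_m<\pi$. No unit vector is at angle less than $\pi\tau_m$ from both, so Theorem~\ref{thm:cycle} applies.
\end{proof}

\subsection{Omitted material of Section~\ref{sec:matching}}

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
For the upper bound, by Theorem~\ref{thm:local} with $m=1$, it suffices to show that any three instances include a pair that is compatible at ratio $6/5$. Two instances that can be told apart before the first decision are compatible. So assume that all three have the same offline side and the same first batch. Let $r$ be the size of a maximum matching of this batch.

Each instance $i$ has a maximum matching that covers $r$ vertices of the first batch. To see this, start from a maximum matching of that batch and apply augmenting paths, which keep matched vertices matched. Let $M_i$ be the first-batch part of this matching, and let $B_i$ be the set of offline vertices covered by $M_i$. Let $A_i$ be the set of offline vertices matched to the second batch. Then $|B_i|=r$ and $A_i\cap B_i=\emptyset$, and the optimum is $O_i=r+|A_i|$. If $r=0$ there is no first decision to make, so we may assume that $0<O_1\le O_2\le O_3$. Put $\alpha_{ij}=|A_i\cap B_j|/O_i$.

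For distinct $i,j,l$ we have
\[
|A_i\cap B_j|+|A_i\cap B_l|\le|A_i|+|B_j\cap B_l|\qquad\text{and}\qquad|A_l\cap B_j|\le r-|B_j\cap B_l| .
\]
Adding these and dividing by $O_i$ shows that $\alpha_{ij}+\alpha_{il}+\alpha_{lj}\le1$ whenever $O_l\ge O_i$. In particular,
\[
\alpha_{12}+\alpha_{13}+\alpha_{32}\le1\qquad\text{and}\qquad\alpha_{21}+\alpha_{23}+\alpha_{31}\le1 .
\]
The six numbers sum to at most $2$, so some pair $i\ne j$ has $\alpha_{ij}+\alpha_{ji}\le2/3$.

Let the algorithm choose $(1-\mu)M_i+\mu M_j$ in the first stage. On instance $i$, it can fill the remaining capacity of every vertex of $A_i$ from the second batch. It thus obtains at least $O_i-\mu|A_i\cap B_j|=(1-\mu\alpha_{ij})O_i$. Likewise, on instance $j$ it obtains at least $(1-(1-\mu)\alpha_{ji})O_j$. If $\alpha_{ij}+\alpha_{ji}=0$, there is no loss. Otherwise take $\mu=\alpha_{ji}/(\alpha_{ij}+\alpha_{ji})$. The relative loss on each of the two instances is then at most
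\[
\frac{\alpha_{ij}\alpha_{ji}}{\alpha_{ij}+\alpha_{ji}}\le\frac{\alpha_{ij}+\alpha_{ji}}4\le\frac16 ,
\]
as required.

For the lower bound, let $g=2m+1$, and associate an instance with each string $x\in\{-1,1\}^g$. For each position $i$ there are two offline vertices, labeled $1$ and $-1$. One vertex of the first batch is adjacent to both, and one vertex of the second batch is adjacent only to the one labeled $x_i$. The optimum is $2g$.

Suppose that, at position $i$, the algorithm assigns $y_1$ and $y_{-1}$ to the two offline vertices in the first stage, where $y_1+y_{-1}\le1$. It then obtains at most $1+y_{-x_i}$ at this position, out of the optimal $2$. So if two strings differ at position $i$, their losses there sum to at least $1$. Take the $g$ strings from the proof of Theorem~\ref{thm:string.lower}, with $\ell=g$. Consecutive strings differ in $2m$ positions, so any algorithm without advice loses at least $m$ on one of the two. Its ratio on that instance is at least $2g/(2g-m)=(4m+2)/(3m+2)$. Theorem~\ref{thm:cycle} completes the proof.
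\end{proof}

\subsection{Omitted material of Section~\ref{sec:assumptions}}

\begin{proof}[Proof of Theorem~\ref{thm:nonadaptive}]
For every prime $p\equiv1\pmod4$, there are $(p+1)$-regular graphs of arbitrarily large girth whose smallest adjacency eigenvalue is at least $-2\sqrt p$~\cite{LPS}. Applying this bound to the sign vector of a cut shows that the cut contains at most a fraction $1/2+\sqrt p/(p+1)$ of the edges. Hence there is a non-bipartite graph $G$ of girth greater than $N$ in which every cut contains at most a fraction $1/2+2\delta$ of the edges.

Consider the following online problem. The algorithm names an independent set of $G$, and then a vertex is revealed. The cost is $1$ if the vertex belongs to the set, and $2$ otherwise. For ratio $1$, the complex is pairwise and its conflict graph is $G$.

Any set of at most $N$ vertices induces a forest. Repeating the query that separates the two color classes of this forest wins whenever $H<k/2$. Now fix any $k$ queries on all of $G$. By averaging, some edge has its endpoints separated by at most $(1/2+2\delta)k$ of them. If $H\ge(1/4+\delta)k$, this number is at most $2H$. The responder divides these queries as evenly as possible between the two endpoints, and agrees with both endpoints on all other queries. Both endpoints survive, so the questioner loses. The bound on the adaptive threshold follows from Corollary~\ref{cor:girth}.
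\end{proof}

\end{document}
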